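# Near-Parametric Estimation of Repeated Densities from Training Samples of Bounded Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A density is to be estimated from $N$ observations with the help of $n$ training subpopulations, each of size at least $m$, whose densities come from the same unknown population. Qiu, Dai and Zhu bound the Kullback–Leibler loss by a training error plus $\sum_{k>K}\lambda_k+K/N$, where the $\lambda_k$ are the covariance eigenvalues of the log-density. This spectral term remains even when the principal components are known. We show that for nonlinear families it can be beaten by a power of $N$, with $m$ bounded. The estimator learns polynomial equations nearly satisfied by the densities. It attains the earlier bound without conditions on eigengaps or eigenfunctions, and also a new bound in which the eigenvalue tail is replaced by errors of approximation by unions of subspaces. For any family of covering dimension $d$, polynomially many training samples of size $2s$ give the rate $(\log N/N)^{(s+1)/(s+1+d)}$. A lower bound determines, within a factor of two, how far the minimax exponent falls short of the parametric one. For populations of $J$ densities, the minimax rate is $\min\{J^{1/\lfloor m/2\rfloor}/N,\,N^{-2/3}\}$ up to one logarithm.

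## 1 Introduction

When one variable is recorded in many related subpopulations, the density of any one of them can be estimated more accurately by learning which shapes occur in the others. The usual tool is functional principal component analysis (FPCA), applied to the densities (Kneip and Utikal 2001) or to transforms of them (Petersen and Müller 2016). Versions for small samples were developed by Wu et al. (2013) and Steyer and Greven (2023).

Qiu, Dai and Zhu (2024), hereafter QDZ, use FPCA of pre-smoothed log-densities to build a $K$-dimensional exponential family, in which a new sample is fitted by maximum likelihood. Their main result, Theorem 5.1 of the arXiv version, bounds the Kullback–Leibler (KL) loss by

$$
O_p\Big\{\Big(\frac1n+b_m^2\Big)\Big(K+\sum_{k\le K}\delta_k^{-1}\Big)^2+\sum_{k>K}\lambda_k+\frac KN\Big\}. \tag{1.1}
$$

Here $b_m$ is the pre-smoothing error and the $\delta_k$ are eigengaps. The theorem requires $m\to\infty$, regular eigenfunctions and five growth conditions.

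Much is now known about learning a linear subspace, including bounds on reconstruction error (Reiß and Wahl 2020), recovery from two observations per group (Duchi et al. 2022), and sharp rates for discretely observed curves and shared representations (Yan and Yao 2026; Cai et al. 2026). Results of this kind bear on the first term of (1.1). The other two terms are the cost of linear approximation, and they can be far above $1/N$ for a family with a single parameter. One might try to learn the population itself, but bounded samples do not identify it (Vinayak et al. 2019; Lee and Kennedy 2026). Even a population of $J$ densities needs $m\ge 2J-1$ in general (Vandermeulen and Scott 2019).

Our approach needs no identification. From $2s$ observations per subpopulation we estimate the second moments of degree-$s$ polynomials in the density, and find polynomials that nearly vanish on the population. The densities on which they nearly vanish form a set of small entropy, and the new sample is fitted within that set.

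Describing a union of subspaces by vanishing polynomials is the idea of generalized PCA (Vidal et al. 2005). The closest technical precedent is Diakonikolas and Kane (2020). They proved that the near-zero set of a codimension-$J$ space of degree-$s$ forms has entropy of order $J^{1/s}$, up to a logarithm, and used this to learn finite latent variable models. The exponent $1/s$ in our upper bound for finite populations is theirs.

An infinite family needs a further idea. A family of dimension $d$ has a net of $K^s$ points with mesh about $K^{-1/d}$ raised to the power $s$. A polynomial vanishing on the net is of size $K^{-s/d}$ on the family. Taking an $s$th root locates a density only to within $K^{-1/d}$, which FPCA already achieves. We first compress the densities to $O(K)$ random coordinates. Forcing the derivatives of order $s-j$ to vanish at a point then costs $O(K^{s-j})$ constraints, so it can be done on a net of $K^j$ points for all $j\le s$ at once. The polynomial now has size $K^{-(1+\cdots+s)/d}$, and its $s$th root improves without limit as $s$ grows. The counting is in the spirit of Bombieri and Pila (1989) and of the method of multiplicities (Dvir et al. 2013). The main new step is an entropy bound that survives the compression with no polynomial loss in the tolerance.

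Section 2 defines the estimator. Section 3 states the upper and lower bounds, whose proofs are in the appendices.

## 2 Models and Methods

### 2.1 Data and Target

Let $p,p_1,\dots,p_n$ be i.i.d. random densities on a compact interval, rescaled to $[0,1]$. Their common law is the *population*. Given the densities, we observe independent samples $X_{i1},\dots,X_{iN_i}$ from $p_i$, with $N_i\ge m$, and $X_1,\dots,X_N$ from $p$, with $N\ge2$. The loss is $D(p\|\hat p)=\int p\log(p/\hat p)$.

Write $\|\cdot\|$ for $L^2$ and Euclidean norms. Let $\psi q=\log q-\int\log q$ and $f=\psi p$. The mean of $f$ is $\mu$, and its covariance has eigenpairs $(\lambda_k,\varphi_k)$ in decreasing order of $\lambda_k$.

For a known $M>1$, let $\mathcal P_M$ be the compact convex set of densities with values in $[1/M,M]$ and Lipschitz constant at most $M$. Fix an integer $s$ with $1\le s\le m/2$. Unless stated otherwise, constants $c,C$ depend only on $M$ and $s$.

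### 2.2 Proposed Estimator

We build three lists of candidates $q_\gamma\in\mathcal P_M$, each candidate carrying a penalty $\ell_\gamma\ge0$. Ties are broken measurably, and nets are chosen greedily along dense sequences.

#### 2.2.1 Polynomial Approximating Families

Let $H$ be the space of step functions on $R=\lceil n^{1/(7s)}\rceil$ equal bins, and let $\bar q$ be the projection of $q$ onto $H$. For $q\in\mathcal P_M$ we have $\|q-\bar q\|\le M/R$ and $\|\bar q\|^2\le M$.

Let $e_{ij}\in H$ be $R$ times the indicator of the bin containing $X_{ij}$, so that $E(e_{ij}\mid p_i)=\bar p_i$. Define $\hat\Sigma$ as the symmetric part of

$$
\frac1n\sum_{i=1}^n(e_{i1}\otimes\cdots\otimes e_{is})(e_{i,s+1}\otimes\cdots\otimes e_{i,2s})^{T}.
$$

It is unbiased for the operator $\Sigma=E\{\bar p^{\otimes s}(\bar p^{\otimes s})^T\}$ on $H^{\otimes s}$.

For $1\le K\le N$, put $\kappa=4s^2K$. Let $S_1,\dots,S_s:H\to\mathbb R^\kappa$ have independent standard normal entries in an orthonormal basis, and set

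$$
\mathbf S=\kappa^{-s/2}S_1\otimes\cdots\otimes S_s,\qquad\text{so that } E\,\mathbf S^T\mathbf S=\mathrm{Id}.
$$

Let $\hat Q$ project onto eigenvectors for the smallest $\kappa^s/2$ eigenvalues of $\mathbf S\hat\Sigma\mathbf S^T$. Averaging over $S_1,\dots,S_s$ only, define

$$
\hat F_K(q)=E_S\|\hat Q\,\mathbf S\,\bar q^{\otimes s}\|^2,\qquad
\hat{\mathcal P}_{K,\varepsilon}=\{q\in\mathcal P_M:\hat F_K(q)<c_0\varepsilon^{2s}\}, \tag{2.1}
$$

with $c_0$ from Lemma A.1.

For each $K\le N$ and each $\varepsilon=2^{-l}\in[1/N,1]$, take a subset $\mathcal N_{K,\varepsilon}$ of $\hat{\mathcal P}_{K,\varepsilon}$ that is an $\varepsilon$-separated $\varepsilon$-net for the distance $\|\bar q-\bar q'\|$. Its members enter the first list with penalty $\log|\mathcal N_{K,\varepsilon}|+K+l+1$.

#### 2.2.2 A Pre-smoothed Exponential Family

The second list adapts the construction of QDZ. Apply any pre-smoother to the first $m$ observations of each training sample to obtain $\check p_i$, and put $b_m^2=E\|\check p_1-p_1\|^2$. Let $\check f_i$ be the image under $\psi$ of the $L^2$ projection of $\check p_i$ onto $\mathcal P_M$.

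Let $\hat V$, of dimension $v$, be spanned by the eigenfunctions of $\Omega=\sum_{i\le n}\check f_i\otimes\check f_i$ whose eigenvalues exceed $\tau=(\log M)^2+n/N$. Take an $\eta$-separated $\eta$-net of $\hat V$, where $\eta^2=(v+1)/N$. For each net point $z$, let $q_z$ minimize $\|\psi q-z\|$ over $\mathcal P_M$. It enters the list with penalty $N\|\psi q_z-z\|^2+C_1(v+1)$, with $C_1$ from the proof of Lemma A.4.

#### 2.2.3 Fitting the New Sample

The third list is a smallest $N^{-1/3}$-net of $\mathcal P_M$ in $L^2$. Its members are penalized by its log-cardinality, which is at most $CN^{1/3}$ (Kolmogorov and Tikhomirov 1959). The estimator is $\hat p=q_{\hat\gamma}$, where

$$
\hat\gamma=\arg\max_\gamma\Big\{\sum_{j=1}^N\log q_\gamma(X_j)-2\ell_\gamma\Big\} \tag{2.2}
$$

and $\gamma$ runs over all three lists. The maximum exists because the likelihoods are bounded and only finitely many penalties lie below any given level.

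The estimator differs from the maximum likelihood estimator of QDZ. It is meant to establish what is statistically attainable, and we make no claim of computational efficiency.

## 3 Theoretical Results

Of the conditions in QDZ we keep only the first, in a slightly weaker form.

**(A1)** $p\in\mathcal P_M$ almost surely.

### 3.1 Main Result

Call $W\subset L^2$ *$(j,K)$-admissible* if it is a finite union of linear subspaces $V_i$ with $\sum_i(\dim V_i)^j\le K^j$. Examples are one subspace of dimension $K$ and a union of $K^j$ lines. Define

$$
T_s(K)=\inf\Big\{E\prod_{j=1}^s\operatorname{dist}^2(p,W_j)\Big\}^{1/s},
$$

where each $W_j$ ranges over the $(j,K)$-admissible sets. Thus $T_1(K)$ is the eigenvalue tail of $E(p\otimes p)$, and larger $s$ allows increasingly nonlinear approximation.

**Theorem 3.1.** *Assume (A1), and let $n\ge1$, $m\ge2s$ and $N\ge2$. Then $E\,D(p\|\hat p)\le CN^{-2/3}$ and, simultaneously for all $K\ge1$,*

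$$
E\,D(p\|\hat p)\le C\Big\{n^{-2/(7s)}+T_s(K)+\frac{K\log N}{N}\Big\}, \tag{3.1}
$$

$$
E\,D(p\|\hat p)\le C\Big\{\frac Kn+b_m^2+\sum_{k>K}\lambda_k+\frac KN\Big\}. \tag{3.2}
$$

*Proof.* See Appendix A. ∎

By Markov's inequality, (3.2) implies the rate (1.1), with no condition on eigengaps, eigenfunctions or the growth of $K$. That part follows from familiar arguments and ensures that nothing is lost. The contribution is (3.1), which has no pre-smoothing error and replaces the eigenvalue tail by $T_s(K)$. By (A.1) below, the same bounds hold for $E\|\hat p-p\|^2$ and hence for the squared $L^1$ error.

### 3.2 Rates for Finite-dimensional Families

For $d>0$ and $A\ge2$, let $\mathcal D(d,A)$ consist of the populations satisfying (A1) whose support can be covered by $A\delta^{-d}$ balls of $L^2$ radius $\delta$, for every $0<\delta\le1$. This includes, for suitable $A$, every family in $\mathcal P_M$ that is Lipschitz in $d$ bounded parameters. The estimator knows neither the family nor $d$ and $A$.

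**Proposition 3.1.** *If $m\ge2s$ and $n\ge N^{7s/2}$, then uniformly over $\mathcal D(d,A)$,*

$$
E\,D(p\|\hat p)\le C\Big(\frac{\log N}{N}\Big)^{(s+1)/(s+1+d)},
$$

*where $C$ also depends on $d$ and $A$.*

*Proof.* Let $W_j$ be the union of the lines through the centers of a cover by $K^j$ balls of radius $CK^{-j/d}$. Then

$$
T_s(K)\le CK^{-2(1+\cdots+s)/(ds)}=CK^{-(s+1)/d}.
$$

Apply (3.1) with $K=\lceil(N/\log N)^{d/(s+1+d)}\rceil$. ∎

The gain occurs within the setting of QDZ's Proposition 5.1. Let $g(x)=\sum_{k\ge1}k^{-3}\cos(\pi kx)$, let $U$ be uniform on $[0,1]$, and take

$$
f(x)=g(x+U)+g(x-U)=\sum_{k\ge1}2k^{-3}\cos(\pi kU)\cos(\pi kx).
$$

Condition (A1) holds for some $M$, the eigenfunctions are cosines, and $\lambda_k=k^{-6}$. So (1.1) is never smaller in order than $N^{-5/6}$. Their proposition reaches that order with $n\gtrsim N^{14/3}$ and $m\gg N^7$.

Since $g'$ is bounded and $g''\in L^2$, the map $U\mapsto p$ has a second derivative bounded in $L^2$. For $K\ge2$, Taylor expansion on $\lfloor K/2\rfloor^j$ equal intervals places $p$ within $CK^{-2j}$ of a $(j,K)$-admissible union of planes. Hence $T_s(K)\le CK^{-2(s+1)}$, and (3.1) gives

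$$
E\,D(p\|\hat p)\le C\big\{n^{-2/(7s)}+(\log N/N)^{(2s+2)/(2s+3)}\big\}.
$$

With $m=4$ and $n\ge N^6$ the rate is already $(\log N/N)^{6/7}$. The exponent tends to one as $s$ grows.

### 3.3 Lower Bounds and Minimax Rates

In this subsection all $N_i$ equal $m$.

**Theorem 3.2.** *Let $u\ge0$ and $1\le k\le N^{1/3}$ be integers. Suppose that*

$$
m\le2u+1\qquad\text{or}\qquad n\,(m^2k/N)^{2u+2}\le1 .
$$

*For every estimator $\tilde p$ there is a population satisfying (A1) for which $E\,D(p\|\tilde p)\ge ck/N$, where $c>0$ depends only on $M$. It is supported on at most $\min\{2^k,2(2k)^u\}$ smooth densities, all within $L^2$ distance $\sqrt{k/N}$ of the uniform density.*

*Proof.* See Appendix B. ∎

Write $\mathcal R(\mathcal C)$ for the minimax KL risk over a class $\mathcal C$ of populations. Let $\mathcal F_J$ be the class satisfying (A1) with at most $J\ge2$ support points.

**Corollary 3.1.** *Let $m\ge2$, $s=\lfloor m/2\rfloor$ and $n\ge N^{7s/2}$. Then*

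$$
c\Big(\frac{J^{1/s}}N\wedge N^{-2/3}\Big)\le\mathcal R(\mathcal F_J)\le C\Big(\frac{J^{1/s}\log N}N\wedge N^{-2/3}\Big)
$$

*and, with $C$ also depending on $d$ and $A$,*

$$
c\Big(N^{-\frac{2s}{2s+d}}\wedge N^{-2/3}\Big)\le\mathcal R(\mathcal D(d,A))\le C\Big\{\Big(\frac{\log N}N\Big)^{\frac{s+1}{s+1+d}}\wedge N^{-2/3}\Big\}.
$$

*Both lower bounds hold for every $n$.*

*Proof.* On $\mathcal F_J$ we have $T_s(\lceil J^{1/s}\rceil)=0$. The upper bounds therefore follow from Theorem 3.1 and Proposition 3.1.

For the lower bounds, apply Theorem 3.2 with $u=s$. For $\mathcal F_J$ take $k=1\vee\lfloor (J^{1/s}/4)\wedge N^{1/3}\rfloor$. For $\mathcal D(d,A)$ take

$$
k=1\vee\big\lfloor\tfrac12N^{d/(2u+d)}\wedge N^{1/3}\big\rfloor. \tag{3.3}
$$

With (3.3), one ball covers the support when $\delta\ge\sqrt{k/N}$. For smaller $\delta$, the support has at most $2(N/k)^{d/2}\le A\delta^{-d}$ points. ∎

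The first pair of bounds shows that the power in the budget $K^s$ of the definition of $T_s$ cannot be increased. In the second pair the exponents agree when $m\in\{2,3\}$. For $m\ge4$ we do not obtain the exact exponent in general: its shortfall from one lies between $d/(2s+d)$ and $d/(s+1+d)$, both capped at $1/3$. These differ by less than a factor of two.

The power of $N$ required of $n$ must also grow with $s$.

**Corollary 3.2.** *Fix $m\ge2$ and $a\ge7/2$. Let $n=\lceil N^a\rceil$, $N\ge m^{12}$ and*

$$
\zeta=\frac13\wedge\frac{d}{d+\min(m,2a)} .
$$

*Then $cN^{-1+\zeta}\le\mathcal R(\mathcal D(d,A))\le CN^{-1+7\zeta}\log N$, with constants independent of $N$.*

*Proof.* For the upper bound take $s=\lfloor m/2\rfloor\wedge\lfloor2a/7\rfloor$, so that $s+1\ge\min(m,2a)/7$. Apply Proposition 3.1 and the bound $CN^{-2/3}$.

For the lower bound take $u=\lfloor m/2\rfloor\wedge\lfloor a\rfloor$ and $k$ as in (3.3). If $u=\lfloor m/2\rfloor$, the first condition of Theorem 3.2 holds. Otherwise $n\le N^{u+1}$ and $m^2k/N\le N^{-1/2}$, so the second holds. ∎

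## Appendix A. Proof of Theorem 3.1

Let $h^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$. For $q,q'\in\mathcal P_M$,

$$
h^2\le D(q\|q')\le M\|q-q'\|^2\le4M^2h^2,\qquad
\frac{\|q-q'\|}M\le\|\psi q-\psi q'\|\le M\|q-q'\|. \tag{A.1}
$$

The lower bound for $\psi$ follows from $\|q-q'\|^2/M\le\langle q-q',\psi q-\psi q'\rangle$. The others are standard.

### A.1 Entropy of the Approximating Families

**Lemma A.1.** *Let $Q$ be an orthogonal projection of rank $\kappa^s/2$ on $(\mathbb R^\kappa)^{\otimes s}$ that depends measurably, and otherwise arbitrarily, on $S_1,\dots,S_s$. Put $F(x)=E\|Q\mathbf Sx^{\otimes s}\|^2$. There are $c_0,C_0>0$, depending only on $s$ and $M$, such that for $0<\varepsilon\le1$ every $\varepsilon$-separated subset of*

$$
\{x\in H:\|x\|^2\le M,\ F(x)<c_0\varepsilon^{2s}\}
$$

*has at most $(2\kappa/\varepsilon)^{C_0\kappa}$ points.*

*Proof.* Let $\mathcal X$ be an $\varepsilon$-separated subset of the ball $\|x\|^2\le M$ with more than $(2\kappa/\varepsilon)^{C_0\kappa}$ points. We show that the average of $F$ over $\mathcal X$ is at least $c_0\varepsilon^{2s}$.

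*Step 1: large sets contain simplices.* Put $L=2^s$. Call $x_1,\dots,x_L\in\mathcal X$ a *simplex* if their pairwise distances lie in $[\rho,(1+\alpha)\rho]$ for some $\rho\ge\varepsilon$. When $\alpha=0$, the vectors $(x_b-x_1)/\rho$, $b\ge2$, have Gram matrix $(\mathrm{Id}+\mathbf1\mathbf1^T)/2$. Fix $\alpha=\alpha(s)>0$ so small that this Gram matrix always has eigenvalues in $[1/4,L]$.

Divide $[r/4,r]$ into a bounded number of intervals whose endpoints have ratio at most $1+\alpha$. By Ramsey's theorem there is $L'=L'(s)$ such that any $L'$ points of $\mathcal X$ with pairwise distances in $[r/4,r]$ contain a simplex. So a simplex-free subset of diameter at most $r$ is a union of fewer than $L'$ subsets of diameter at most $r/2$. Iterating from $r=2\sqrt M$ until $r<\varepsilon$ shows that a simplex-free subset of $\mathcal X$ has at most $(2/\varepsilon)^C$ points.

*Step 2: a polynomial is large on a simplex.* Let $g_1,\dots,g_s$ be independent standard Gaussian vectors in $H$, and put $z(x)=(\langle g_a,x\rangle)_{a\le s}$. For a fixed simplex let $\xi_b=\{z(x_b)-z(x_1)\}/\rho$. Form the $L\times L$ matrix with entries $\prod_{a\in G}\xi_{ba}$, indexed by $b\le L$ and $G\subset\{1,\dots,s\}$.

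Its determinant is a nonzero polynomial in $\xi_2,\dots,\xi_L$, because the matrix is invertible when the $\xi_b$ enumerate $\{0,1\}^s$. By the bounds on the Gram matrix, the density of $(\xi_2,\dots,\xi_L)$ is at most a constant times that of $N(0,L\,\mathrm{Id})$. Hence there is $c_1=c_1(s)>0$ such that the least singular value is at least $c_1$ with probability at least $0.99$.

Let $\pi(z)$ be any polynomial that is affine in each variable, and let $\beta$ be its coefficient of $z_1\cdots z_s$. The corresponding coefficient of $\xi\mapsto\pi(z(x_1)+\rho\xi)$ is $\beta\rho^s$. On the event just described, simultaneously for all such $\pi$,

$$
\Big\{\sum_{b=1}^L\pi(z(x_b))^2\Big\}^{1/2}\ge c_1|\beta|\varepsilon^s. \tag{A.2}
$$

*Step 3: hold out one row of each matrix.* Draw $I=(I_1,\dots,I_s)$ uniformly from $\{1,\dots,\kappa\}^s$, independently of the $S_a$, and let $e_I$ be the corresponding basis tensor. Put

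$$
P(x)=\langle Qe_I,S_1x\otimes\cdots\otimes S_sx\rangle,\qquad\beta=\langle Qe_I,e_I\rangle .
$$

Then $E\,P(x)^2=F(x)$. Since $\beta\in[0,1]$ has mean $1/2$, we have $\Pr(\beta\ge1/4)\ge1/3$.

Let $g_a$ be row $I_a$ of $S_a$, and let $\mathcal G$ be generated by $I$ and all the other rows. Given $\mathcal G$, the $g_a$ are independent standard Gaussian vectors. Define $z(x)$ as in Step 2, and let $y(x)\in\mathbb R^{s(\kappa-1)}$ collect the remaining coordinates of $S_1x,\dots,S_sx$.

Write $P(x)=\Phi(z(x),y(x))$, holding $Qe_I$ at its realized value. For every $y$, the polynomial $\Phi(\cdot,y)$ is affine in each variable with top coefficient $\beta$. Let $B^2=400sLM\kappa$. As $\|Qe_I\|\le1$, whenever $\|y\|$, $\|y'\|$ and all $|z_a|$ are at most $B$,

$$
|\Phi(z,y)-\Phi(z,y')|\le s(2B)^{s-1}\|y-y'\|. \tag{A.3}
$$

*Step 4: counting.* Define $\theta$ by $\sqrt L\,s(2B)^{s-1}\theta=c_1\varepsilon^s/8$. Partition the ball $\|y\|\le B$ into at most $(1+4B/\theta)^{s\kappa}\le(2\kappa/\varepsilon)^{C\kappa}$ cells of diameter at most $\theta$.

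For each $x\in\mathcal X$, Markov's inequality gives $\Pr(\|y(x)\|>B)\le1/400$. So on a $\mathcal G$-measurable event of probability at least $0.99$, three quarters of the points of $\mathcal X$ have $y(x)$ in the ball. On this event, group these points by cell and remove disjoint simplices from each group until none remains. By Step 1, at most $(2/\varepsilon)^C$ points are left per cell. If $C_0$ is large enough, we obtain at least $|\mathcal X|/(2L)$ disjoint simplices, chosen $\mathcal G$-measurably.

Call one of them *good* if the event of Step 2 holds and all $|z_a(x_b)|\le B$. Given $\mathcal G$, each fails to be good with probability at most $0.02$. Hence at least half are good with conditional probability at least $0.96$.

If $\beta\ge1/4$, then (A.2) with $\pi=\Phi(\cdot,y(x_1))$, together with (A.3), gives $\sum_bP(x_b)^2\ge c_1^2\varepsilon^{2s}/64$ on every good simplex. A union bound, which needs no independence between $Q$ and the $g_a$, shows that with probability at least $1/3-0.01-0.04>1/4$,

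$$
\sum_{x\in\mathcal X}P(x)^2\ge\frac{|\mathcal X|}{4L}\cdot\frac{c_1^2\varepsilon^{2s}}{64}.
$$

Taking expectations proves the claim with $c_0=c_1^2/(1024L)$. ∎

### A.2 Approximation and Training Errors

**Lemma A.2.** *For $K\le N$, $E\hat F_K(p)\le C\{T_s(K)^s+n^{-2/7}\}$.*

*Proof.* Fix admissible sets $W_1,\dots,W_s$. Let $\mathcal V_j$ collect the projections onto $H$ of all subspaces making up $W_1,\dots,W_j$. Each has dimension at most $K$, so $\sum_{V\in\mathcal V_j}(\dim V)^j\le sK^j$.

Let $\mathcal L\subset H^{\otimes s}$ be spanned by the elementary tensors that have, for some $j\le s$ and some $V\in\mathcal V_j$, at least $j$ factors in $V$. Under $\mathbf S$, each unrestricted factor lands in $\mathbb R^\kappa$. Therefore

$$
\dim\mathbf S\mathcal L\le\sum_{j=1}^s\binom sj sK^j\kappa^{s-j}
=s\kappa^s\Big\{\Big(1+\frac1{4s^2}\Big)^s-1\Big\}\le\frac{\kappa^s}2. \tag{A.4}
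$$

For $x\in H$, let $v_j$ be a nearest point of $\bigcup\mathcal V_j$ and put $r_j=\|x-v_j\|$. Then $r_1\ge\cdots\ge r_s$. We claim that

$$
\operatorname{dist}(x^{\otimes s},\mathcal L)\le s!\,2^s\,r_1\cdots r_s. \tag{A.5}
$$

The argument is the one for the remainder in Abel–Goncharov interpolation. Take a unit tensor $w\perp\mathcal L$ and put $\pi(y)=\langle w,y^{\otimes s}\rangle$. Every derivative of $\pi$ of order $s-j$ at $v_j$ pairs $w$ with tensors having $j$ factors equal to $v_j$. Thus $\nabla^{s-j}\pi(v_j)=0$. Also, $\nabla^s\pi$ has operator norm at most $s!$.

The closed balls of radius $r_j$ about $x$ are nested, and the $j$th contains $v_j$. The mean value inequality gives, by induction on $j$,

$$
\sup_{\|y-x\|\le r_j}\|\nabla^{s-j}\pi(y)\|_{\mathrm{op}}\le s!\prod_{l\le j}2r_l .
$$

Taking $j=s$, $y=x$ and the supremum over $w$ proves (A.5).

By (A.4) there is a projection $Q^*$ of rank $\kappa^s/2$, depending on $\mathbf S$, that annihilates $\mathbf S\mathcal L$. Put $B^*=E_S\,\mathbf S^TQ^*\mathbf S$ and $\hat B=E_S\,\mathbf S^T\hat Q\mathbf S$. Both lie between $0$ and $\mathrm{Id}$, and $B^*$ annihilates $\mathcal L$. Applying (A.5) to $x=\bar p$, for which $r_j\le\operatorname{dist}(p,W_j)$, gives

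$$
\operatorname{tr}(B^*\Sigma)\le E\operatorname{dist}^2(\bar p^{\otimes s},\mathcal L)\le C\,E\prod_{j=1}^s\operatorname{dist}^2(p,W_j).
$$

Among projections of its rank, $\hat Q$ minimizes $\operatorname{tr}(Q\mathbf S\hat\Sigma\mathbf S^T)$. So $\operatorname{tr}(\hat B\hat\Sigma)\le\operatorname{tr}(B^*\hat\Sigma)$. Since $p$ is independent of the training data and $\|\hat B-B^*\|_{\mathrm{op}}\le1$,

$$
E\hat F_K(p)=E\operatorname{tr}(\hat B\Sigma)\le\operatorname{tr}(B^*\Sigma)+E\|\hat\Sigma-\Sigma\|_{\mathrm{tr}},
$$

where $\|\cdot\|_{\mathrm{tr}}$ is the trace norm.

Finally, $\|e_{ij}\|^2=R$ gives $E\|\hat\Sigma-\Sigma\|_{\mathrm{HS}}^2\le R^{2s}/n$. As $H^{\otimes s}$ has dimension $R^s$, the expected trace norm is at most $R^{3s/2}n^{-1/2}\le Cn^{-2/7}$. Take the infimum over the $W_j$. ∎

The next lemma uses a leave-one-out argument familiar from ridge regression (e.g. Mourtada and Rosasco 2022).

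**Lemma A.3.** *For every $K\ge1$, $E\{\operatorname{dist}^2(f,\hat V)+v/N\}$ is bounded by the right side of (3.2).*

*Proof.* Let $\check f_0$ be built like the $\check f_i$ from an auxiliary sample of size $m$ from $p$. Then $\check f_0,\dots,\check f_n$ are i.i.d., $\|\check f_0\|^2\le\tau$, and $E\|\check f_0-f\|^2\le M^2b_m^2$.

Let $P_K$ project onto the span of $\mu,\varphi_1,\dots,\varphi_K$, and put

$$
\Delta=E\|(\mathrm{Id}-P_K)\check f_0\|^2\le2\sum_{k>K}\lambda_k+2M^2b_m^2 .
$$

For a positive finite-rank operator $\Gamma$, the operator $\Gamma(\Gamma+\tau)^{-1}$ is dominated by both $\mathrm{Id}$ and $\Gamma/\tau$. Hence

$$
\operatorname{tr}\{\Gamma(\Gamma+\tau)^{-1}\}\le K+1+\operatorname{tr}\{(\mathrm{Id}-P_K)\Gamma\}/\tau. \tag{A.6}
$$

Since $v\le2\operatorname{tr}\{\Omega(\Omega+\tau)^{-1}\}$ and $n/\tau\le N$, we get $Ev\le2(K+1+N\Delta)$.

Let $\Omega_+=\Omega+\check f_0\otimes\check f_0$, so that $\Omega_++\tau\preceq2(\Omega+\tau)$. The projection onto $\hat V^\perp$ is dominated by $2\tau(\Omega+\tau)^{-1}\preceq4\tau(\Omega_++\tau)^{-1}$. Exchangeability and (A.6) give

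$$
E\operatorname{dist}^2(\check f_0,\hat V)\le\frac{4\tau}{n+1}E\operatorname{tr}\{\Omega_+(\Omega_++\tau)^{-1}\}\le\frac{4\tau(K+1)}{n+1}+4\Delta .
$$

The lemma follows from $\tau/(n+1)\le C/n+1/N$ and the triangle inequality. ∎

### A.3 Fitting Error

The following is the resolvability bound of Barron and Cover (1991), localized as in Zhang (2006).

**Lemma A.4.** *Let $E_0$ denote expectation given $p$ and the training data. If $C_1$ is large enough, then*

$$
E_0D(p\|\hat p)\le C\inf_\gamma\Big\{\|p-q_\gamma\|^2+\frac{\ell_\gamma+1}N\Big\}.
$$

*Proof.* Write $h_\gamma=h(p,q_\gamma)$ and $Z=\sum_\gamma\exp(-\ell_\gamma-Nh_\gamma^2/4)$. The first and third lists each contribute at most one to $Z$.

For the second list, (A.1) gives $\ell_z+Nh_z^2/4\ge C_1(v+1)+cN\|z-f\|^2$. At most $(2j+3)^v$ net points lie within $(j+1)\eta$ of $f$. This list therefore contributes at most

$$
e^{-C_1(v+1)}\sum_{j\ge0}(2j+3)^ve^{-c(v+1)j^2}\le\Big\{e^{-C_1}\sum_{j\ge0}(2j+3)e^{-cj^2}\Big\}^{v+1}\le1
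$$

for large $C_1$. Thus $Z\le3$.

Let $\Lambda_\gamma=\sum_j\log(q_\gamma/p)(X_j)$. Then $E_0e^{\Lambda_\gamma/2}=(1-h_\gamma^2/2)^N\le e^{-Nh_\gamma^2/2}$. Summing over $\gamma$ gives

$$
E_0\exp\big(Nh_{\hat\gamma}^2/4+\Lambda_{\hat\gamma}/2-\ell_{\hat\gamma}\big)\le Z\le3 .
$$

By Jensen's inequality and (2.2), for every $\gamma$,

$$
E_0h_{\hat\gamma}^2\le2D(p\|q_\gamma)+4(\ell_\gamma+\log3)/N .
$$

Now apply (A.1). ∎

### A.4 Completion of the Proof

We apply Lemma A.4 to each list. The third list gives $E_0D(p\|\hat p)\le CN^{-2/3}$.

In the second list, choose $z$ with $\|z-f\|\le\operatorname{dist}(f,\hat V)+\eta$. Since $p\in\mathcal P_M$, we have $\|\psi q_z-z\|\le\|f-z\|$, and so $\|q_z-p\|\le2M\|f-z\|$. Hence

$$
E_0D(p\|\hat p)\le C\{\operatorname{dist}^2(f,\hat V)+(v+1)/N\},
$$

and Lemma A.3 yields (3.2).

For (3.1) we may assume $K\le N$, since otherwise the bound $CN^{-2/3}$ suffices. We claim that

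$$
E_0D(p\|\hat p)\le C\Big\{\hat F_K(p)^{1/s}+R^{-2}+\frac{K\log N}N\Big\}. \tag{A.7}
$$

If $\hat F_K(p)\ge c_0$, this again follows from the bound $CN^{-2/3}$. Otherwise let $\varepsilon$ be the smallest value $2^{-l}\in[1/N,1]$ for which $p\in\hat{\mathcal P}_{K,\varepsilon}$. Then $\varepsilon^2\le C\hat F_K(p)^{1/s}+4/N^2$. Some $q\in\mathcal N_{K,\varepsilon}$ satisfies $\|p-q\|\le\varepsilon+2M/R$. By Lemma A.1, applied with the training data fixed, its penalty is at most $CK\log N$. This proves (A.7).

Take expectations in (A.7). Jensen's inequality gives $E\{\hat F_K(p)^{1/s}\}\le\{E\hat F_K(p)\}^{1/s}$. Lemma A.2 and $R^{-2}\le n^{-2/(7s)}$ then give (3.1). ∎

## Appendix B. Proof of Theorem 3.2

We hide the support of the population in a random coset of a binary code. The dual BCH construction (Alon et al. 1986) provides a random vector $\chi\in\{\pm1\}^k$ that takes at most $2(2k)^u$ values and in which any $2u+1$ or fewer coordinates are independent and uniform.

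Fix a smooth nonzero function $\phi$ supported in $(0,1)$, with $\int\phi=0$ and $|\phi|,|\phi'|\le1$. Put $a_0=\min(1/4,1-1/M)$ and $\varepsilon=a_0\sqrt{k/N}$. For $\omega\in\{\pm1\}^k$ define

$$
q_\omega(x)=1+\varepsilon\sum_{i=1}^k\omega_i\,\phi(kx-i+1).
$$

Since $k^3\le N$, we have $\varepsilon k\le a_0$. Thus $q_\omega\in\mathcal P_M$ and $\|q_\omega-1\|\le\varepsilon$. For $\sigma\in\{\pm1\}^k$, let $\Pi_\sigma$ be the law of $q_{\sigma\chi}$, where the product is coordinatewise. Each $\Pi_\sigma$ has the support properties stated in the theorem.

*The training data.* Let $G_\sigma$ be the joint density of one training sample under $\Pi_\sigma$. Let $G_*$ be the same density when $\omega$ is uniform on the whole cube. In the expansion of $\prod_{j\le m}q_\omega(x_j)$ in powers of $\varepsilon$, terms of degree at most $2u+1$ have the same mean under both laws. So $G_\sigma=G_*$ if $m\le2u+1$.

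Under the other condition of the theorem, $m\varepsilon\le1/4$. Then $G_*\ge1/2$ and

$$
|G_\sigma-G_*|\le2\sum_{j\ge2u+2}\binom mj\varepsilon^j\le2(m\varepsilon)^{2u+2}.
$$

Bounding KL by the chi-squared divergence gives

$$
nD(G_\sigma\|G_*)\le8n(m\varepsilon)^{4u+4}\le8a_0^4\le1/32 .
$$

In either case, by Pinsker's inequality, $G_\sigma^{\otimes n}$ and $G_*^{\otimes n}$ are within $1/8$ in total variation.

*The new sample.* We use Assouad's argument. Draw $\sigma$ uniformly, so that the new density is $q_\omega$ with $\omega$ uniform on the cube. Given an estimator $\tilde p$, let $\tilde\omega$ minimize $h(\tilde p,q_{\omega'})$ over $\omega'$. Let $\varrho\in[0,1]$ be the fraction of coordinates in which $\tilde\omega$ and $\omega$ differ. Then

$$
D(q_\omega\|\tilde p)\ge h^2(q_\omega,\tilde p)\ge\tfrac14h^2(q_\omega,q_{\tilde\omega})\ge c\varepsilon^2\varrho .
$$

Suppose first that the training data are replaced by an independent draw from $G_*^{\otimes n}$. If $\omega$ and $\omega'$ differ in one coordinate, then $ND(q_\omega\|q_{\omega'})\le8N\varepsilon^2/k\le1/2$, so the two laws of the new sample are within $1/2$ in total variation. Each coordinate is therefore misclassified with probability at least $1/4$, and $E\varrho\ge1/4$.

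Given $\sigma$, the true training data are independent of $\omega$ and of the new sample. Restoring them changes $E\varrho$ by at most $1/8$. The risk averaged over $\sigma$ is thus at least $c\varepsilon^2/8$, and some $\Pi_\sigma$ has at least this risk. ∎
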